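# THE MAXIMAL GAP ESTIMATE OF THE NUMBER OF JUMPS OF A REGRESSION FUNCTION

Claude

*Autonomous unpublished manuscript*

## Abstract

Qiu, Asano and Li [1] proposed to count the jumps of a regression function without a threshold, by cutting the ordered difference statistics at their largest gap. This paper determines when that estimate is consistent. We assume an equidistant design, a Lipschitz function plus a fixed positive number of jumps, i.i.d. errors with finite Fisher information and a moment of order $q>3$, and a window length $[n^\theta]$ with $1/q<\theta<2/3$.

With probability tending to one the estimate is 1 or 2, whatever the true number. It tends to 1 unless exactly two jumps share the largest size. In that case it tends to 1 if and only if the mean excess function of $\varepsilon_1+\varepsilon_2-\varepsilon_3-\varepsilon_4$ tends to zero, and to 2 if and only if this function tends to infinity. Thus two equal jumps are counted correctly under Student errors with more than three degrees of freedom, but not under normal errors.

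## 1. Introduction

Qiu, Asano and Li [1] studied eight types of jump regression functions, which differ in what is known about the jumps. With an equidistant design their model is

$$y_i=f(i/n)+\varepsilon_i,\qquad f(t)=g(t)+\sum_{b=1}^p\gamma_b1_{\{t>s_b\}},\tag{1}$$

where $g$ is continuous. In types (VII) and (VIII), both $p$ and the positions $s_b$ are unknown. For these types they suggested the following procedure. Put $L=[n^\theta]$ and

$$S_i=\sum_{j=1}^L(y_{i+j}-y_{i-j}),\qquad L<i\le n-L.$$

Order the values $|S_i|/L$ and find the largest gap between neighbours. The indices whose values lie above this gap form runs of consecutive integers. The number $\hat p$ of runs estimates $p$, and the highest point of each run estimates a jump. We call $\hat p$ the *maximal gap estimate*. No property of it is claimed in [1], and we know of no later analysis. What does it converge to?

Later procedures compare difference statistics with a critical value or a threshold; see Wu and Chu [2], Qiu [3], and Eichinger and Kirch [4]. The closest consistent procedure known to us is the steepest drop rule of Fryzlewicz [5]. It looks for a gap among the logarithms of the statistics produced by a recursive segmentation, and it retains a threshold. The closest probabilistic result is due to Vysotsky [6], who showed that the largest gap in the range of one centred random walk with finite variance converges in law. Our problem involves several dependent walks with drift, and asks how many of them cross the largest gap.

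Let $r$ be the number of jumps of largest absolute size. Put

$$Z=\varepsilon_1+\varepsilon_2-\varepsilon_3-\varepsilon_4,\qquad m(z)=E(Z-z\mid Z>z),\quad z<\omega,$$

where $\omega\le\infty$ is the upper end of the support of $Z$. Under conditions (i)–(iii) below, we prove that $\hat p\to1$ in probability if $r\ne2$. If $r=2$, then $\hat p\to1$ exactly when $m(z)\to0$ as $z\uparrow\omega$, and $\hat p\to2$ exactly when $m(z)\to\infty$. In all cases $P(\hat p\ge3)\to0$.

In outline, each jump creates a triangular peak whose two sides fill the levels below it. A gap needs a large step, at the same level, on every side that crosses it. Peaks of equal jumps differ in height by order $\sqrt L$. For $r=2$, about $\sqrt L$ levels crossed by two sides therefore compete with about $L$ levels crossed by four. The powers of $L$ balance, and $m$ decides the outcome.

Section 2 gives upper and lower bounds for the probability of a gap. Section 3 applies them to $\hat p$, and Section 4 contains examples.

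## 2. The Difference Statistics and Their Gaps

Suppose that:

(i) $g$ is Lipschitz, and $p\ge1$, $\gamma_b\ne0$ and $0<s_1<\dots<s_p<1$ are fixed;

(ii) the $\varepsilon_i$ are i.i.d. and centred, $E|\varepsilon_1|^q<\infty$ for some $q>3$, and their density $\varphi$ is absolutely continuous with $I=\int\varphi'^2/\varphi<\infty$;

(iii) $1/q<\theta<2/3$.

The two bounds in (iii) correspond to the bandwidth conditions of Theorems 1 and 3 of [1]. Write $c_b=|\gamma_b|$, $c=\max c_b$ and $M=\lceil L^{1/3}\rceil$. The positive constants $C,\kappa$ depend only on $f,q,\theta,\varphi$. We write "w.h.p." for "with probability tending to one". All the lemmas also hold along subsequences of $n$.

**LEMMA 1.** *Let $T_N$ be the partial sums of i.i.d. centred variables with a bounded density and a finite $q$th moment.*

*(1) The density of $T_N/\sqrt N$ converges uniformly to a normal density.*

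*(2) $E\max_{k\le N}|T_k|^q\le CN^{q/2}$, and $P(\max_{k\le N}|T_k|>\delta N)=O(N^{1-q})$ for each $\delta>0$.*

*(3) The expected number of $N$ with $cN+T_N\in[y,y+1]$ is bounded in $y$.*

*(4) (Harris's inequality.) Coordinatewise increasing functions of independent variables are nonnegatively correlated.*

These facts are classical. See [7] for (1) and (3), [8, 9] for (2), and [10] for (4).

By part (1), a sum of $N$ independent terms $\pm\varepsilon_i$ has density at most $C/\sqrt N$. Apply part (2) to blocks of length $\ell$ among $N$ consecutive errors. It follows that

$$\text{if }N\ell^{-q}\to0,\text{ all averages of at least }\ell\text{ consecutive errors are uniformly }o_P(1).\tag{2}$$

We first remove $g$ near the jumps. We have $\int(\sqrt{\varphi(t-h)}-\sqrt{\varphi(t)})^2dt\le Ih^2/4$, and squared Hellinger distance is subadditive over independent coordinates. So shifting the means by $h_i$ changes the law of the data by at most $C(\sum h_i^2)^{1/2}$ in total variation. Replace $g(i/n)$ by $g(s_b)$ whenever $|i-[ns_b]|\le3L$. The change is $O(L^{3/2}/n)=o(1)$, and we work with this modified model from now on.

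Near jump $b$, renumber the observations so that $[ns_b]$ becomes 0. Multiply them by the sign of $\gamma_b$ and subtract a constant. Then $y_i=c_b1_{\{i\ge1\}}+\varepsilon_i$ for $|i|\le3L$. A change of sign preserves (ii) and the law of $Z$. Call $H_b=S_0$ the *peak*, and call

$$V_k^+=S_{k+1},\qquad V_k^-=S_{-k},\qquad0\le k\le L,$$

the two *branches* of the jump. Their *drops* $D_k=V_{k-1}-V_k$ are

$$\begin{aligned}D_k^+&=c_b+\varepsilon_k+\varepsilon_{k+1}-\varepsilon_{k+L+1}-\varepsilon_{k-L},\\ D_k^-&=c_b-\varepsilon_{1-k}-\varepsilon_{-k}+\varepsilon_{L+1-k}+\varepsilon_{-k-L}.\end{aligned}\tag{3}$$

*Step* $k$ is the interval between $V_{k-1}$ and $V_k$. It is *falling* if $D_k>0$ and *rising* otherwise. We shall use three properties.

- Every drop has the law of $c_b+Z$, and $S_1-S_0$ has the law of $Z$.
- $D_k^+$ and $D_{k'}^-$ have no error in common unless $k+k'\in\{L,L+1\}$.
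- An error has the same sign in all the drops that contain it. Hence Harris's inequality applies to monotone functions of the drops.

For large $n$, different jumps involve disjoint sets of errors. By (2), w.h.p.

$$\text{every sum of at least }M\text{ consecutive drops of a branch is positive.}\tag{4}$$

By Lemma 1(2), $V_k=c_b(L-k)+O_P(\sqrt L)$ uniformly in $k$. By the strong law, $\max_kV_k=H_b+O_P(1)$.

Call an index *flat* if it belongs to no branch. At flat indices $ES_i=O(L^2/n)=o(\sqrt L)$. By (2) and (iii), there is a sequence $\delta_n\to0$ such that w.h.p. all flat values satisfy $|S_i|\le\delta_nL$.

A *gap* will mean an open interval between neighbouring values of the $|S_i|$. For $c\le x<c+\omega$ put

$$\pi=P(c+Z>x),\qquad\mu=E(c+Z-x)_+,\qquad\mu_2=E(c+Z-x)_+^2,\qquad\lambda_d=\pi\mu^{d-1}.$$

Thus $\mu/\pi=m(x-c)$. Each $\lambda_d$ is continuous in $x$ and decreases to 0. Moreover,

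$$\kappa\pi^2\le\mu\le C\pi^{2/3},\qquad\pi\mu_2\le C\mu.\tag{5}$$

The first inequality holds because $Z$ has a bounded density, and the second follows from Hölder's inequality. The third follows from the first and from $\pi t^2\le t+\pi^2t^3$ for $t\ge0$.

For the rest of this section, $x=x_n$ is any sequence with

$$\sqrt L\,\lambda_2=O(1).\tag{6}$$

By (5), this implies $\pi\to0$ and $\mu=O(L^{-1/5})$.

A *$j$-system* consists of $j$ jumps and one falling step from each of their $2j$ branches, such that the intersection of these steps has length at least $x$. It is *irregular* if either of the following holds:

- the intersection meets $(-\infty,\delta_nL]$;
- one of the $2j$ branches has a later rising step that overlaps the intersection in length at least $x$.

Otherwise it is *regular*.

We now relate gaps to systems. Choose at least $\kappa n/L$ flat indices with disjoint windows. Their values $S_i$ are independent. For fixed $R$, Lemma 1(1) bounds their densities below by a positive multiple of $L^{-1/2}$ on $[0,R\sqrt L+c]$. Since $n/L^{3/2}$ grows like a power of $n$, w.h.p. they meet every cell of a grid of mesh $c/3$ in this interval. Hence w.h.p. no gap of length at least $x$ starts below $R\sqrt L$. As $R$ is arbitrary, w.h.p. every such gap lies above all the numbers $|V_L|$ and $-V_k$.

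Next, $|S_1-S_0|<x$ w.h.p. at each jump, so both branches start on the same side of such a gap. If they start above it, each has a falling step containing it. If a branch starts below it and later gets above it, then $D_l\le-x$ and $D_1+\dots+D_l<0$ for some $l$. For every $N$ this has probability at most

$$N\pi+P(D_1+\dots+D_l<0\text{ for some }l>N),$$

so by the strong law it is excluded w.h.p. Finally, the flat values lie below all peaks, so some peak must lie above the gap. This proves:

**LEMMA 2.** *W.h.p. the following holds for every gap of length at least $x$. The number $j$ of peaks above the gap is positive. The first steps containing the gap, one in each branch of these peaks, form a $j$-system. If this system is regular, there are exactly $j$ runs above the gap, one around each of these peaks.*

The next lemma bounds the probability of a system by counting simultaneous level crossings, in the manner of Rice's formula.

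**LEMMA 3.** *Let $j\in\{1,2,3\}$ and $K=K_n\le L$.*

*(1) For fixed $R\ge1$, the probability that there is a $j$-system among the first $K$ steps of the branches is at most*

$$CR^{-q}+CR^{2j-1}K\lambda_{2j}+o(1).$$

*In particular, it tends to 0 if $K\lambda_{2j}\to0$.*

*(2) If $K\lambda_{2j}=O(1)$, then w.h.p. all such systems are regular.*

**PROOF.** (1) Let $\Omega$ be the event that, for all branches,

$$|H_b-c_bL|\le R\sqrt L,\qquad|V_k-H_b+c_bk|\le R(kK)^{1/4}\quad(1\le k\le K).$$

Lemma 1(2), applied to dyadic ranges of $k$, gives

$$P(\Omega^c)\le CR^{-q}\Big(1+\sum_{i\ge0:\,2^i\le2K}(2^i/K)^{q/4}\Big)\le CR^{-q}.$$

Since $\pi\to0$, we may ignore systems that use one of the first 20 steps of a branch.

Suppose that a system uses steps $k,k'$ of the right and left branches of jump $b$, and put $N_b=k+k'$. Let $v$ be any level in its intersection. On $\Omega$,

$$|k-k'|\le CR(N_bK)^{1/4},\qquad|c_b(L-N_b/2)-v|\le CR\sqrt L.\tag{7}$$

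So there are at most $CR(N_bK)^{1/4}$ admissible pairs for each value of $N_b$. Also, any one $N_b$ confines each of the others to $CR\sqrt L$ values.

Fix admissible indices and condition on the errors in the chosen drops. For use in part (2), allow up to 12 conditioned errors per jump. The upper ends of the two steps are $S_k$ and $S_{1-k'}$. The sum $S_{1-k'}$ contains at least $2L-12$ free errors. The sum $S_k$ contains at least $N_b-13\ge N_b/2$ free errors with indices in $(L+1-k',L+k]$, and these do not occur in $S_{1-k'}$. Hence the pair has conditional density at most $C(LN_b)^{-1/2}$, and its difference has conditional density at most $CN_b^{-1/2}$. The $2j-1$ differences between one upper end and the others therefore have joint conditional density at most

$$CL^{-(j-1)/2}\prod_bN_b^{-1/2}.\tag{8}$$

Intervals of given lengths $d_w$ overlap in length at least $x$ only on a set of these differences of volume at most

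$$\sum_w1_{\{d_w\ge x\}}\prod_{w'\ne w}(d_{w'}-x)_+.\tag{9}$$

To see this, let $w$ be the interval with the lowest upper end. The upper end of $w'$ can exceed it by at most $d_{w'}-x$.

There are at most $CR\sqrt L$ admissible pairs with $N_b\in\{L,L+1\}$. By (8) and (9) with $j=1$, each overlaps in length at least $x$ with probability at most $C\mu/\sqrt L$. The total is $o(1)$, so we discard these pairs.

The remaining choices have independent drops, and the expectation of (9) is at most $2j\lambda_{2j}$. Use $\prod_b(K/N_b)^{1/4}\le\sum_b(K/N_b)^{j/4}$. The union bound becomes

$$C\lambda_{2j}L^{-(j-1)/2}\sum_{(N_b)}\prod_bR(K/N_b)^{1/4}\le CR^{2j-1}\lambda_{2j}\sum_{N\le2K}(K/N)^{j/4}\le CR^{2j-1}K\lambda_{2j}.\tag{10}$$

(2) If the intersection meets $(-\infty,\delta_nL]$, then (7) forces $N_b=2L-o(L)$. These terms contribute $o(K\lambda_{2j})$ to (10).

Now suppose that step $k$ of a right branch is followed by a rising step $l$ as in the definition of irregularity. Left branches are symmetric. Then $V_l>V_k$, so $l-k<M$ by (4). Condition on the errors in $D_l$ as well.

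If $l-k\le20$, keep only the extra requirement $D_l\le-x$. This event is decreasing and (9) is increasing in the drops. Harris's inequality gives an extra factor $\pi$.

If $l-k>20$, then $S_l$ contains at least $(l-k)/3$ free errors with indices above $L+k$. Including step $l$ thus multiplies (8) by $C(l-k)^{-1/2}$. Apply (9) to the $2j+1$ intervals. By Harris's inequality, and because $-D_l$ is stochastically smaller than $c+Z$, its expectation is at most $(2j+1)\mu\lambda_{2j}$.

Summing over $l$ multiplies the bound (10) by $C(\pi+\sqrt M\mu)$. This factor tends to 0, since $\sqrt M\mu=O(L^{1/6-1/5})$. Finally let $R\to\infty$. ∎

To produce gaps, we measure the branches downwards from their peak. Consider *walks* of the form

$$Y_k=v+W_k+\eta_{k+1},\qquad W_k=\sum_{l=1}^k(c+2\eta_l+\zeta_l).\tag{11}$$

Here the $\eta_l$ are copies of $\varepsilon_1$, or else all are copies of $-\varepsilon_1$. Each $-\zeta_l$ is a sum of two such copies, and all these copies are independent. The increments are $D_k=c+\eta_k+\eta_{k+1}+\zeta_k$.

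For a jump of size $c$ and $K\le L/4$, formula (3) shows that the first $K$ steps of $H_b-V_k^+$ and $H_b-V_k^-$ are of this form, with independent sequences $(\eta_l,\zeta_l)$. Explicitly, $\eta_l^+=\varepsilon_l$ and $\eta_l^-=-\varepsilon_{1-l}$, and the offsets are $v^+=\varepsilon_0-\varepsilon_{L+1}-\varepsilon_{-L}$ and $v^-=\varepsilon_0$.

Say that step $k$ *covers* $u$ if $Y_{k-1}\le u$ and $Y_k\ge u+x$. Call it *isolated* if the sums $D_{k+1}+\dots+D_{k+i}$ and $D_{k-1}+\dots+D_{k-i}$ are positive for $1\le i\le M$.

**LEMMA 4.** *Take $d\in\{2,4\}$ walks built from independent sequences. Let $\sqrt L=O(K)$ and $K\lambda_d\ge a$, where $a>0$ is fixed. Let the offsets be $o_P(K)$ and depend only on the variables $\eta_1$ and on variables independent of the sequences. Then, with probability at least $1-e^{-\kappa a}-o(1)$, some $u\in[0,cK]$ is covered in every walk by an isolated step with index in $(M,K-M]$.*

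**PROOF.** Let $\mathcal F_k$ be generated by the offsets and all $\eta_l,\zeta_l$ with $l\le k$. Given $\mathcal F_k$, $k\ge1$, the sequence $(Y_{k+i})_{i\ge0}$ is a new walk with offset $v+W_k$.

Let $w_k$ be the density of $W_k$. As $\int|\varphi'|\le\sqrt I$, the density $w_1$ has bounded variation. Thus $\sum_i\sup_{[i,i+1]}w_1<\infty$, and Lemma 1(3) gives

$$\sup_y\sum_{k\ge1}w_k(y)\le C.\tag{12}$$

Put $B=\lceil a\rceil$ and $J=[(K-1)/B]$. We first treat one block of $J$ steps, with nonrandom offsets $|v|\le cJ/10$. For large $n$ we have $J\lambda_d\ge a/(2B)$. Together with (5), this gives

$$J\pi\to\infty,\qquad J^{-2/3}=O(\mu),\qquad\text{while also}\quad M=O(J^{2/3}).\tag{13}$$

Use only steps with $M+2\le k\le J-M-1$. Let $n_w(u)$ count the isolated steps of walk $w$ that cover $u$. With $\mathcal I=[0.4cJ,0.6cJ]$, put

$$U=\sum_k1\{\text{step }k\text{ is isolated},\ D_k\ge x,\ Y_{k-1}\in\mathcal I\}\prod_{w=2}^dn_w(Y_{k-1}),$$

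where the sum runs over the steps of the first walk.

*First moment.* Isolation has probability at least $\kappa$. Indeed, by the strong law all forward sums of more than some fixed number of increments are positive with probability at least $1/2$. Each single increment is positive with probability at least $1/2$. The same holds backwards, and Harris's inequality combines these events. A further application gives

$$P(\text{isolated},\,D_k\ge x)\ge\kappa\pi,\qquad E[(D_k-x)_+;\text{isolated}]\ge\kappa\mu.$$

Write $Y_{k-1}=v+W_{k-M-1}+Q$, where $Q=\eta_{k-M}+D_{k-M}+\dots+D_{k-1}$. The variable $W_{k-M-1}$ is independent of $Q$ and of the increments $D_{k-M},\dots,D_{k+M}$, whose joint law does not depend on $k$. Let

$$A=\Big\{|\eta_{k-M}|+\sum_{i=k-M}^k|D_i|\le cJ/10\Big\}.$$

On $A$, step $k$ covers a given $u\in\mathcal I$ when $W_{k-M-1}$ lies in a certain subinterval of $[0.2cJ,0.8cJ]$ of length $(D_k-x)_+$. In this range $\sum_kw_{k-M-1}\ge\kappa$, because by Lemma 1(1) at least $\sqrt J$ terms exceed $\kappa/\sqrt J$. The inequalities of Markov, Hölder and Minkowski give

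$$E[|D_k|;A^c]\le C(M/J)^{q-1}=o(\mu),$$

by (13) and $q>3$. Hence $En_w(u)\ge\kappa\mu$ on $\mathcal I$.

For at least $\kappa J$ steps of the first walk, Chebyshev's inequality gives $P(Y_{k-1}\notin\mathcal I)\le C/J=o(\pi)$. Therefore $EU\ge\kappa J\lambda_d$.

*Second moment.* We now drop the requirement of isolation. By (12), the expected number of steps $k\ge2$ that cover a given level is at most $C\mu$, whatever the offset. Conditioning on $\mathcal F_{k+1}$ shows that pairs of steps at least three apart contribute at most $C\mu^2$ to $En_w(u)n_w(u')$.

For steps $k$ and $k+i$ with $0\le i\le2$, the sets of covered levels are $v+W_{k-1}+A_0$ and $v+W_{k-1}+A_i$. The random intervals $A_0,A_i$ are independent of $W_{k-1}$ and have lengths $(D_k-x)_+$ and $(D_{k+i}-x)_+$. By (12), these pairs contribute at most $CE|A_0\cap(A_i-u'+u)|$. This function of $u'-u$ is at most $C\mu$, and its integral is $CE|A_0||A_i|\le C\mu_2$. Consequently

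$$\prod_{w=2}^dEn_w(u)n_w(u')\le C\mu^{2d-2}+\mu^{d-2}h(u'-u),\qquad0\le h\le C\mu,\quad\int h\le C\mu_2.$$

Sum this over pairs of steps of the first walk. Pairs at most two apart contribute at most $CJ\pi\mu^{d-1}$. For the other pairs, condition on $\mathcal F_{k+1}$ and use (12) again. By (5),

$$EU^2\le C\big(J\pi\mu^{d-1}+J^2\pi^2\mu^{2d-2}+J\pi^2\mu^{d-2}\mu_2\big)\le C\big(J\lambda_d+(J\lambda_d)^2\big).$$

Thus $P(U>0)\ge(EU)^2/EU^2\ge\kappa a/B$ for large $n$, with $\kappa$ independent of $a$.

Finally, restart the walks at the times $k_t=1+tJ$, $0\le t<B$. After subtracting the common number $ck_t$, all offsets are w.h.p. at most $cJ/10$ in absolute value. The event $\{U>0\}$ of block $t$ belongs to $\mathcal F_{k_t+J}$. So all blocks fail with probability at most $(1-\kappa a/B)^B+o(1)$. ∎

## 3. The (VII) and (VIII) Jump Regression Functions and the Maximal Gap Estimate

Number the jumps so that $c_1=\dots=c_r=c$. Let $c'$ be the next largest size, with $c'=0$ if $r=p$. Put $\delta=(c-c')/(5c)$, and let $G$ be the length of the largest gap.

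Suppose that the event of Lemma 4 occurs for branches measured from a peak $H$. By (4), w.h.p. these branches have no value in $(H-u-x,H-u)$. This interval lies above $H-2cK$, because $\pi\ge a/K$ implies $x=O(K^{1/q})$. If no other branch reaches $H-2cK$, it follows that $G\ge x$. We apply this in three situations, always assuming (6).

(A) Let $r=1$ and $L\lambda_2\ge a$. With $K=\lceil\delta L\rceil$, the other branches w.h.p. stay below $H_1-2cK$. Hence $P(G<x)\le e^{-\kappa\delta a}+o(1)$.

(B) Let $r\ge2$ and $\sqrt L\lambda_2\ge a$. Take $K=\lceil\rho\sqrt L\rceil$ and apply Lemma 4 to each of the first $r$ jumps. The two highest peaks are within $3cK$ of each other with probability at most $C\rho+o(1)$. Hence $P(G<x)\le re^{-\kappa\rho a}+C\rho+o(1)$.

(C) Let $r=2$ and $L\lambda_4\ge a$. Take $K=\lceil\delta L\rceil$. Here we must allow for the dependence between the drops and $\Delta=H_1-H_2$. Let $\mathcal G$ be generated by the errors occurring in the offsets and the first $K$ drops of the four branches. By (3),

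$$\Delta=\Delta'+T,\tag{14}$$

where $\Delta'$ is $\mathcal G$-measurable, centred and of variance $O(K)$. The variable $T$ is independent of $\mathcal G$ and is a sum of $2(L-2K-1)$ independent copies of $\varepsilon_1-\varepsilon_2$.

Let $E(v)\in\mathcal G$ be the event of Lemma 4 for the four walks, when $v$ is added to the offsets of the second jump. For $v=\Delta$ all four are measured from $H_1$. Since $T$ has density at most $C/\sqrt L$,

$$P(E(\Delta)^c)\le P(|\Delta|>R\sqrt L)+\frac C{\sqrt L}\int_{|v|\le R\sqrt L}P(E(v)^c)\,dv.$$

Lemma 4 holds for every sequence of such $v$, hence uniformly in $v$. So $P(G<x)\le CR^{-2}+CRe^{-\kappa\delta a}+o(1)$.

Take $\rho=a^{-1/2}$ in (B) and $R=a$ in (C). In all three situations,

$$\limsup_nP(G<x)\le e(a),\qquad\text{where }e(a)\to0\text{ as }a\to\infty.\tag{15}$$

We need one more observation. A gap with fewer than $r$ peaks above it lies above $\min_{b\le r}H_b=cL-O_P(\sqrt L)$. Since $V_k\le c(L-k)+O_P(\sqrt L)$ uniformly,

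$$\text{the systems of all such gaps lie among the first }O_P(\sqrt L)\text{ steps.}\tag{16}$$

For these gaps we may therefore use Lemma 3 with $K=\lceil\rho\sqrt L\rceil$ and then let $\rho\to\infty$.

**THEOREM 1.** *Assume (i)–(iii).*

*(1) If $r\ne2$, then $P(\hat p=1)\to1$.*

*(2) If $r=2$, then $P(\hat p\in\{1,2\})\to1$. Moreover,*

$$P(\hat p=1)\to1\iff\lim_{z\uparrow\omega}m(z)=0,\qquad P(\hat p=2)\to1\iff\lim_{z\uparrow\omega}m(z)=\infty.$$

*In particular, $\hat p\to p$ in probability if and only if either $p=1$, or $p=2$, $|\gamma_1|=|\gamma_2|$ and $m(z)\to\infty$.*

**PROOF.** *The case $r=1$.* Fix $a$ and choose $x$ with $L\lambda_2=a$. Then $L\lambda_4=a\mu^2\to0$. By Lemma 3, w.h.p. there is no 2-system and every 1-system is regular. Lemma 2 and (15) give $\limsup P(\hat p\ne1)\le e(a)$. Let $a\to\infty$.

*The case $r\ge3$.* Choose $x$ with $\sqrt L\lambda_2=a$. By (5),

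$$L\lambda_6=a^2\mu^3/\pi\to0,\qquad\sqrt L\lambda_4=a\mu^2\to0.$$

By the first relation, w.h.p. no gap of length at least $x$ has three or more peaks above it. The second, with (16), excludes exactly two peaks. The systems of the remaining gaps are regular, by (16) and Lemma 3(2). We conclude as before.

*The case $r=2$.* Put $\alpha=\sqrt L\lambda_2$ and $\beta=L\lambda_4$. The key identity is

$$\beta=\alpha^2m(x-c).\tag{17}$$

If $\alpha$ and $\beta$ are bounded, then $L\lambda_6=\beta\mu^2\to0$. Lemmas 2 and 3 and (16) then give:

(∗) W.h.p. every gap of length at least $x$ has one or two peaks above it, and the same number of runs. One peak is excluded if $\alpha\to0$, and two peaks are excluded if $\beta\to0$.

Choose $x$ with $\max(\alpha,\beta)=a$. Then $x\to c+\omega$, and (15) holds by (B) and (C), used along subsequences. If $m\to0$, then $\beta\to0$ by (17). If $m\to\infty$, then $\alpha\to0$. Letting $a\to\infty$ proves the first assertion of (2) and the sufficiency of both conditions. It remains to prove their necessity.

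*Suppose that $m(z_i)\ge m_0>0$ for some $z_i\uparrow\omega$.* Fix $a$ so large that $e^{-\kappa\delta a}<0.1$. Since $[n^\theta]$ takes every positive integer value, we can take $x=c+z_i$ and choose $n=n_i$ with $L=\lceil a/\lambda_4\rceil$. Then $\beta\ge a$, $\beta\to a$, and $\alpha$ is bounded.

Use the notation of (C), and put $K_0=\lceil\rho\sqrt L\rceil$. Let $F\in\mathcal G$ be the event that neither of the first two jumps has a 1-system among its first $K_0$ steps. In Lemma 3(1), take $R$ large and then $\rho$ small, so that $P(F)>0.9$ eventually. Choose $R'$ with $P(|\Delta'|\le R'\sqrt L)>0.9$. For large $i$,

$$P\big(E(v)\cap F\cap\{|\Delta'|\le R'\sqrt L\}\big)\ge\tfrac12\qquad\text{for all }|v|\le cK_0/2.$$

On this event, Lemma 1(1) bounds the density of $T$ at $v-\Delta'$ below by a positive multiple of $L^{-1/2}$. Integrating over $v$ gives

$$\liminf_iP\big(E(\Delta)\cap F\cap\{|\Delta|\le cK_0/2\}\big)>0.$$

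On the last event $G\ge x$, apart from a set of probability $o(1)$. A gap with just one peak above it would lie within $cK_0/2$ of that peak. W.h.p. both branches have fallen further than this after $K_0$ steps, so $F$ excludes such a gap of length at least $x$. By (∗), $\liminf_iP(\hat p=2)>0$.

*Suppose that $m(z_i)\le m_1<\infty$ for some $z_i\uparrow\omega$.* Fix $a\in(0,1)$, take $x=c+z_i$, and choose $n_i$ with $L=\lceil(a/\lambda_2)^2\rceil$. Then $\alpha\ge a$, $\alpha\to a$, and $\beta\le2m_1a^2$ eventually.

Use (14) with $K=\lceil\sqrt L\rceil$. The event of Lemma 4 for the first jump belongs to $\mathcal G$ and has probability at least $\kappa a-o(1)$. Now $\Delta'=o_P(\sqrt L)$, so $P(\Delta>3cK\mid\mathcal G)$ tends in probability to a positive constant independent of $a$. Hence $P(G\ge x)\ge\kappa a-o(1)$.

On the other hand, apply Lemma 3(1) to all $L$ steps with $R=a^{-2/(q+3)}$. A 2-system exists with probability at most $C(1+m_1)a^{2q/(q+3)}+o(1)$. By (∗),

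$$\liminf_iP(\hat p=1)\ge\kappa a-C(1+m_1)a^{2q/(q+3)}.$$

Since $q>3$, the right side is positive for small $a$. ∎

**REMARK 1.** The jumps that the procedure reports are genuine. The proof shows that w.h.p. its runs surround the $\hat p$ highest peaks, and these belong to jumps of size $c$. Since $V_k=c(L-k)+O_P(\sqrt L)$ uniformly, the reported positions and magnitudes are consistent for those jumps.

**REMARK 2.** We assumed $p\ge1$ because the procedure always returns at least one run. Theorem 1 concerns only the final proposal of [1], and does not affect the estimates given there for types (III)–(VI).

**REMARK 3.** We make no claim for $\theta\ge2/3$ or for discrete errors. When $r=2$ and $m$ tends neither to 0 nor to $\infty$, the theorem shows that $\hat p$ has no constant limit in probability, but it does not identify a limit law.

## 4. Some Examples

We apply Theorem 1 to four error laws, each of which satisfies (ii).

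- For the density $\frac{15}{16}(1-t^2)^2$ on $[-1,1]$, we have $m(z)\le\omega-z\to0$.
- For $N(0,\sigma^2)$, we have $m(z)\sim4\sigma^2/z\to0$.
- For the Laplace density $\frac12e^{-|t|}$, the density of $Z$ is a polynomial in $|z|$ times $e^{-|z|}$. Hence $m(z)\to1$.
- For Student's law with $\nu>3$ degrees of freedom, $P(Z>z)\sim4P(\varepsilon_1>z)$. Hence $m(z)\sim z/(\nu-1)\to\infty$.

Take $\theta=1/2$ and $g(t)=t^2+3t$, the smooth part used in [1]. The table gives the limit in probability of $\hat p$. Its entries follow from the theorem; no simulation is involved.

| Jump magnitudes | $p$ | Bounded | Normal | Laplace | Student |
|---|---|---|---|---|---|
| 20 | 1 | 1 | 1 | 1 | 1 |
| 20, 19 | 2 | 1 | 1 | 1 | 1 |
| 20, −20 | 2 | 1 | 1 | no constant limit | 2 |
| 20, −20, 19 | 3 | 1 | 1 | no constant limit | 2 |
| 20, 20, 20 | 3 | 1 | 1 | 1 | 1 |

Under (i)–(iii), three conclusions follow.

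(1) Large, equal and well separated jumps do not make the maximal gap estimate consistent. The probability that it reports three or more jumps always tends to zero.

(2) The error law affects the limit only when exactly two jumps share the largest size. This includes the common case of a single raised segment.

(3) For such a segment the estimate is consistent under Student errors, and inconsistent under bounded, normal and Laplace errors.
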